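\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\begin{document}

\title{\textbf{Optimized R\'enyi conditional mutual informations:\\ convergence, tensor powers, and a counterexample to duality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berta, Seshadreesan, and Wilde wrote the conditional quantum mutual information $I(A;B|C)$ in fifteen variational forms and turned each into a Petz-type and a sandwiched R\'enyi quantity. We determine how far this construction can be taken, for the operator ordering used in their main definitions. On positive definite states, all thirty quantities converge to $I(A;B|C)$ as $\alpha\to1$. This includes the open case of their sandwiched R\'enyi conditional mutual information $\widetilde I_\alpha$. If one first takes the rate on many copies, then exactly three of the fifteen forms keep this limit from both sides, and we decide every one-sided case. In particular, on positive definite states the rate of $\widetilde I_\alpha$ tends to $I(AC;B)+\log d_C-H(C)$ as $\alpha\searrow1$. The published duality relation for $\widetilde I_\alpha$ fails by an unbounded amount for every $\alpha>1$. We prove it for $1/2\le\alpha<1$, and we show that exchanging the two optimizations in $\widetilde I_\alpha$ gives a quantity that is additive and obeys duality for all $\alpha\ge1/2$. Finally, for $1/2\le\alpha<1$ and states that leave enough dimensions of $A$ and $C$ unused, we replace the dimension bound on the fully optimized quantities by an optimal constant depending only on $\alpha$.
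\end{abstract}

\section{Introduction}

Does a R\'enyi information measure still detect the same correlations when it is evaluated on many copies of a state? The question arises from the order of limits in coding theorems. One applies a one-shot bound to $\rho^{\otimes n}$, divides by $n$, lets $n$ grow, and only then sends the R\'enyi parameter $\alpha$ to one. For an additive quantity this order is irrelevant. For a quantity defined by an optimization it can matter, because the optimizers may be entangled across the copies.

We study this question for the conditional quantum mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho .
\end{equation}
Berta, Seshadreesan, and Wilde \cite{BSW} based their R\'enyi generalizations on two functions of $\rho_{ABC}$ and three auxiliary states, one of Petz type and one sandwiched:
\begin{align}
\Delta_\alpha(\rho,\tau,\omega,\theta)&\equiv\frac{2}{\alpha-1}\log\Big\Vert\theta_{BC}^{\frac{1-\alpha}{2}}\,\omega_C^{\frac{\alpha-1}{2}}\,\tau_{AC}^{\frac{1-\alpha}{2}}\,\rho_{ABC}^{\frac\alpha2}\Big\Vert_2,\label{eq:petz}\\
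\widetilde\Delta_\alpha(\rho,\tau,\omega,\theta)&\equiv\frac{2\alpha}{\alpha-1}\log\Big\Vert\theta_{BC}^{\frac{1-\alpha}{2\alpha}}\,\omega_C^{\frac{\alpha-1}{2\alpha}}\,\tau_{AC}^{\frac{1-\alpha}{2\alpha}}\,\rho_{ABC}^{\frac12}\Big\Vert_{2\alpha}.\label{eq:sand}
\end{align}
For fixed positive definite arguments, both tend as $\alpha\to1$ to
\begin{equation}
I(A;B|C)_\rho+D(\rho_{AC}\Vert\tau_{AC})+D(\rho_{BC}\Vert\theta_{BC})-D(\rho_C\Vert\omega_C),\label{eq:vn}
\end{equation}
where $D$ is the relative entropy. Proposition~2 of \cite{BSW} lists fifteen ways to fix or optimize the auxiliary states so that \eqref{eq:vn} equals $I(A;B|C)_\rho$. Each of them gives two candidate R\'enyi conditional mutual informations. The candidates singled out in \cite[Definitions~7 and~19, Appendix~F]{BSW} are
\begin{align}
I_\alpha(A;B|C)_\rho&\equiv\inf_{\theta_{BC}}\Delta_\alpha(\rho,\rho_{AC},\rho_C,\theta_{BC}),\\
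\widetilde I_\alpha(A;B|C)_\rho&\equiv\inf_{\theta_{BC}}\sup_{\omega_C}\widetilde\Delta_\alpha(\rho,\rho_{AC},\omega_C,\theta_{BC}),\label{eq:tildeI}\\
I''_\alpha(A;B|C)_\rho&\equiv\inf_{\sigma_{ABC}}\Delta_\alpha(\rho,\sigma_{AC},\sigma_C,\sigma_{BC}),
\end{align}
together with the sandwiched counterpart $\widetilde I''_\alpha$ of the last one.

The limit $\alpha\to1$ was established in \cite{BSW} for the unoptimized quantities and for $I_\alpha$, which has a closed form. It was left open for the other forms \cite[Remarks~12 and~22]{BSW}, and the case of $\widetilde I_\alpha$ is listed as open again in \cite{BSW2}. Duality on four-party pure states is stated for $I_\alpha$ and for $\widetilde I_\alpha$ in \cite[Theorems~32 and~33]{BSW}.

Later work has mostly sought different definitions. Dupuis and Wilde \cite{DW} inserted optimized unitaries, commuting with the marginals, between the factors of the product. They obtained monotonicity in $\alpha$ at the price of the limit at $\alpha=1$. Rubboli, Arqand, and Wilde \cite{RAW} introduced log-Euclidean quantities that obey data processing on both $A$ and $B$ for $\alpha<1$. George, Berta, and Tomamichel \cite{GBT} used interpolation to construct a family for $1/2\le\alpha\le1$ that is additive and obeys both data processing and duality. A recent survey is \cite{review}. To our knowledge, the behavior of the general optimized forms of \eqref{eq:petz} and \eqref{eq:sand} has remained undetermined, both on one copy and on tensor powers.

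\section{Overview of results}

Table~\ref{tab} displays the fifteen forms. The row specifies the states over which an infimum is taken, and the column specifies $\omega_C$. As in \eqref{eq:tildeI}, a supremum always stands inside the infimum. Thus $I_\alpha$ is of form~3, $\widetilde I_\alpha$ is of form~8, and $I''_\alpha$ and $\widetilde I''_\alpha$ are of form~11. Except in Remark~\ref{rem:order}, we use only the operator ordering of \eqref{eq:petz} and \eqref{eq:sand}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
 & $\omega_C=\rho_C$ & $\omega_C=\theta_C$ & $\omega_C=\tau_C$ & $\sup_{\omega_C}$\\\hline
$\tau=\rho_{AC}$, $\theta=\rho_{BC}$ & \textbf{1} & & & 4\\
$\inf_\theta$, with $\tau=\rho_{AC}$ & \textbf{3} & \textbf{7} & & 8\\\hline
$\inf_\tau$, with $\theta=\rho_{BC}$ & 2 & & 5 & 6\\
$\inf_{\sigma_{ABC}}$, with $\tau=\sigma_{AC}$, $\theta=\sigma_{BC}$ & 9 & 11 & & 14\\
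$\inf_{\tau,\theta}$ & 10 & 13 & 12 & 15
\end{tabular}
\caption{The fifteen forms, numbered in their order of appearance in \cite[Proposition~2]{BSW}.}
\label{tab}
\end{table}

In Section~\ref{sec:one} we prove that every form, in both families, converges to $I(A;B|C)_\rho$ on each positive definite state. Applications need the following property instead.

\begin{definition}
A family $J_\alpha$ is \emph{stable from above} if, for every positive definite $\rho_{ABC}$,
\begin{equation}
\lim_{\alpha\searrow1}\ \limsup_{n\to\infty}\ \Big|\frac1nJ_\alpha(\rho^{\otimes n})-I(A;B|C)_\rho\Big|=0 .
\end{equation}
It is \emph{stable from below} if the same holds with $\alpha\nearrow1$.
\end{definition}

Section~\ref{sec:many} gives a complete classification. A form is stable from below exactly when it lies in the first two rows of Table~\ref{tab}, and it is stable from above exactly when it lies in the first two columns. Only forms 1, 3, and 7 are stable from both sides.

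Most of the failures have a common cause. Every operator is a linear combination of four positive operators. Maximizing the norm of a product over one positive factor is therefore equivalent, up to a constant, to maximizing over an arbitrary factor, which may contain a unitary. The constant costs $O(1/|\alpha-1|)$ in the R\'enyi quantity. On a fixed state this is prohibitive as $\alpha\to1$, but on $n$ copies it is paid only once.

In Section~\ref{sec:sand} we use this observation to evaluate $\widetilde I_\alpha$ up to a dimension-free constant for all $\alpha>1$, provided that $\rho_{BC}>0$. For $\alpha\le2$ we obtain its rate on tensor powers exactly. Section~\ref{sec:duality} deduces that \cite[Theorem~33]{BSW} is false for every $\alpha>1$, proves it for $1/2\le\alpha<1$, and repairs the definition. Section~\ref{sec:dim} treats the opposite failure. For $\alpha<1$, a local embedding of any state brings $I''_\alpha$ down to at most $(\log4)/(1-\alpha)$, and this constant is optimal.

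\section{Notation and definitions}

\textbf{States and norms.} All spaces are finite-dimensional, logarithms are natural, $d_C=\dim C$, and $\pi_C=I_C/d_C$. We write $\rho$ for $\rho_{ABC}$ and omit identity factors. Entropies refer to $\rho$. We use $\Vert X\Vert_q=(\Tr|X|^q)^{1/q}$ for all $q>0$, and $\Vert X\Vert$ is the operator norm. Powers of singular operators are taken on their supports.

Our optimizations run over positive definite states. In \cite{BSW}, singular states are allowed if their supports contain that of $\rho$. The conventions coincide when $\rho>0$, and for $\widetilde I_\alpha$ they coincide when $\rho_{BC}>0$. In the other cases where we discuss a quantity from \cite{BSW}, we check that they give the same value.

\medskip
\noindent\textbf{The two families.} Put $(s,p)=(\alpha-1,2)$ in the Petz case and $(s,p)=((\alpha-1)/\alpha,2\alpha)$ in the sandwiched case. If $\Delta^*$ denotes either $\Delta_\alpha$ or $\widetilde\Delta_\alpha$, then
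\begin{equation}
\Delta^*(\rho,\tau,\omega,\theta)=\frac2s\log N_\rho(\tau,\omega,\theta),\qquad
N_\rho(\tau,\omega,\theta)\equiv\big\Vert\theta^{-s/2}\omega^{s/2}\tau^{-s/2}\rho^{\kappa}\big\Vert_p,\qquad\kappa\equiv\frac1p+\frac s2 .
\end{equation}
With the same four arguments throughout, we have
\begin{equation}
\Delta^*\ge\Delta_{1+s}\quad(0<|s|<1),\qquad\qquad\Delta_{1+t}\ge\Delta_{1-t}\quad(0<t<1).\label{eq:compare}
\end{equation}
The first inequality is H\"older's inequality with the factor $\rho^{|s|/2}$, whose $2/|s|$-norm is one. The second is from \cite[Section~8.3]{BSW}, and we use it only for positive definite arguments.

\medskip
\noindent\textbf{Standard facts.} For nonzero $Z\ge0$ and $s\in[-1,0)\cup(0,1)$, H\"older's inequality and its reverse give (see \cite[Lemma~12]{MDSFT})
\begin{equation}
\sup_\eta\frac1s\log\Tr Z\eta^s=\frac1s\log\Vert Z\Vert_{1/(1-s)},\qquad
\inf_\theta\frac1s\log\Tr Z\theta^{-s}=\frac1s\log\Vert Z\Vert_{1/(1+s)}.\label{eq:var}
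\end{equation}
Let $\rho>0$, and let $Z(t)$ be a smooth curve of positive definite operators with $\Tr Z(0)=1$. Differentiation gives
\begin{align}
\Vert X\rho^{1/q}\Vert_q&=1+\re\Tr\rho(X-I)+O(\Vert X-I\Vert^2),\label{eq:exp1}\\
\log\Vert Z(t)\Vert_{1/(1-t)}&=t\,[\Tr Z'(0)-H(Z(0))]+O(t^2),\label{eq:exp2}
\end{align}
where \eqref{eq:exp1} is uniform for $q$ near $2$. A Markov state is one with $I(A;B|C)_\rho=0$. By the structure theorem of \cite{HJPW}, a positive definite Markov state satisfies
\begin{equation}
\rho_C^{z}\rho_{AC}^{-z}\rho_{ABC}^{z}=\rho_{BC}^{z}\qquad(z\in\mathbb R).\label{eq:markov}
\end{equation}
We also need a routine interpolation bound of the kind used in \cite{Beigi,DW}.

\begin{lemma}\label{lem:contr}
Let $0<t\le1$ and let $\theta_{BC}$ be a positive definite state. Every operator $X_{AC}$ satisfies
\begin{equation}
\big\Vert\theta_{BC}^{t/2}\theta_C^{-t/2}X_{AC}\big\Vert_{2/t}\le\Vert X_{AC}\Vert_{2/t},\label{eq:contr}
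\end{equation}
where the left norm is taken on $ABC$ and the right norm on $AC$. If $\omega\in\{\rho_C,\theta_C\}$ and $R_{BC}\ge0$ is supported in $B\otimes\supp\rho_C$, then
\begin{equation}
\Tr\{R\,\omega^{-t/2}\theta^t\omega^{-t/2}\}\le\big\Vert\rho_C^{-t/2}R\rho_C^{-t/2}\big\Vert_{1/(1-t)}.\label{eq:H}
\end{equation}
\end{lemma}

\begin{proof}
The map $X\mapsto\theta_{BC}^{z/2}\theta_C^{-z/2}(X\otimes I_B)$ preserves the operator norm when $\re z=0$. Tracing over $B$ shows that it preserves the $2$-norm when $\re z=1$. Stein interpolation \cite{Stein} gives \eqref{eq:contr}. Hence $\Vert\theta^{t/2}\omega^{-t/2}\rho_C^{t/2}\Vert_{2/t}\le1$ on $BC$ for both choices of $\omega$, and \eqref{eq:H} follows from H\"older's inequality.
\end{proof}

\section{Limit as $\alpha\to1$ for a single copy}\label{sec:one}

We begin with three bounds that will also be used on tensor powers.

\begin{lemma}\label{lem:three}
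Let $\rho,\tau,\omega,\theta$ be positive definite states, let $0<t<1$, and let $1/p+1/p'=1$.
\begin{enumerate}
\item If $s=-t$, then
\begin{equation}
\Delta^*(\rho,\rho_{AC},\omega,\rho_{BC})\le-H(C)+\frac2t\log\big\Vert\rho_{BC}^{-t/2}\rho_{AC}^{-t/2}\rho^{t/2+1/p'}\big\Vert_{p'}.\label{eq:a}
\end{equation}
\item If $s=-t$ and $\omega\in\{\rho_C,\theta_C,\tau_C\}$, then
\begin{equation}
\Delta^*(\rho,\tau,\omega,\theta)\ge-\frac1t\log\big\Vert\Tr_A\{T\rho^{1-t}T^\dagger\}\big\Vert_{1/(1-t)},\qquad T=\nu^{-t/2}\tau^{t/2},\label{eq:b}
\end{equation}
where $\nu=\rho_C$ for the first two choices of $\omega$ and $\nu=\tau_C$ for the third.
\item If $s=t$, then
\begin{equation}
\Delta^*(\rho,\tau,\omega,\theta)\ge H(AC)-\frac1t\log\Tr\{\rho^{1-t}\omega^{-t/2}\theta^t\omega^{-t/2}\}.\label{eq:c}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{eq:a}, take the Hilbert--Schmidt inner product of the operator inside the $p'$-norm with the operator defining $N_\rho(\rho_{AC},\omega,\rho_{BC})$. It equals
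\[
\Tr\{\rho\,\rho_{AC}^{-t/2}\omega^{-t/2}\rho_{AC}^{t/2}\}=\Tr\rho_C\omega^{-t/2}\ge e^{-(t/2)\Tr\rho_C\log\omega}\ge e^{tH(C)/2},
\]
by Jensen's inequality and $D(\rho_C\Vert\omega)\ge0$. Now apply H\"older's inequality.

By \eqref{eq:compare}, it suffices to prove the other two bounds in the Petz case. For \eqref{eq:b}, we have $N_\rho^2=\Tr\{R\,\omega^{-t/2}\theta^t\omega^{-t/2}\}$ with $R=\Tr_A\{\tau^{t/2}\rho^{1-t}\tau^{t/2}\}$. Use \eqref{eq:H} for the first two choices of $\omega$ and \eqref{eq:var} for the third. For \eqref{eq:c}, the Cauchy--Schwarz inequality gives
\[
e^{tH(AC)/2}\le\Tr\rho\,\tau^{-t/2}\le\big\Vert\theta^{t/2}\omega^{-t/2}\rho^{(1-t)/2}\big\Vert_2\,N_\rho(\tau,\omega,\theta),
\]
and taking logarithms completes the proof.
\end{proof}

An optimizer can become singular as $\alpha\to1$, so its small powers need not approach the identity. The next lemma shows that an optimizer gains nothing in this way. It replaces the uniform convergence assumed in \cite[Remarks~12 and~22]{BSW}.

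\begin{lemma}\label{lem:rigid}
Let $\rho>0$. Let $f(t,T)$ be a real function of a small $t\ge0$ and an operator $T$. Suppose that $f$ is continuous, that it is twice continuously differentiable near $(0,I)$, and that $f(0,T)=\Vert T\rho^{1/2}\Vert_2$. Put $a=\partial_tf(0,I)$. Let $T_t$ be operators with non-negative real spectrum such that, for constants $c$ and $h$,
\[
\Vert T_t\Vert\le e^{ct},\qquad\re\Tr\rho T_t\le1-ht+o(t).
\]
Then $f(t,T_t)\le1+(a-h)t+o(t)$ as $t\searrow0$.
\end{lemma}

\begin{proof}
Suppose that $f(t,T_t)\ge1+(a-h+\varepsilon)t$ along a sequence $t\to0$, with $\varepsilon>0$. A limit point of $T_t$ is a contraction $T$ with $\Vert T\rho^{1/2}\Vert_2\ge1$, so it is unitary. Its spectrum is non-negative, so $T=I$. Thus $T_t\to I$ along the sequence.

Write $E=I-e^{-ct}T_t=E_1+iE_2$ with $E_1,E_2$ Hermitian, and put $x=\Tr\rho E_1$. We have $E_1\ge0$. Since $E$ has real spectrum, $\Vert E_1\Vert_2^2-\Vert E_2\Vert_2^2=\Tr E^2\ge0$. Therefore
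\[
\Vert E\Vert_2\le\sqrt2\Tr E_1\le\sqrt2\,x/\lambda_{\min}(\rho).
\]
Taylor's theorem now gives
\[
f(t,T_t)=1+at+\re\Tr\rho(T_t-I)+O(t^2+x^2).
\]
The third term is $-x+O(t)$. Since $x\to0$ and $f(t,T_t)\ge1-O(t)$, we obtain $x=O(t)$. The error term is then $O(t^2)$, and the hypothesis on $\re\Tr\rho T_t$ yields a contradiction.
\end{proof}

\begin{theorem}\label{thm:one}
Let $\rho_{ABC}>0$, and let $J_\alpha$ be any of the fifteen forms, in either family. Then $\lim_{\alpha\to1}J_\alpha(\rho)=I(A;B|C)_\rho$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Every form is at most form~4, because the marginals of $\rho$ are feasible. For $\alpha\nearrow1$, use \eqref{eq:a}, whose right side tends to $I(A;B|C)$ by \eqref{eq:exp1}. For $\alpha\searrow1$, put $t=s$, fix a state $\theta>0$, and apply Lemma~\ref{lem:rigid} to
\[
f(t,T)=\big\Vert\theta^{-t/2}T\rho_{AC}^{-t/2}\rho^{t/2+1/p}\big\Vert_p,\qquad T_t=\omega_t^{t/2},
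\]
where the states $\omega_t$ are arbitrary. By \eqref{eq:exp1}, $2a=-\Tr\rho\log\theta+H(AC)-H(ABC)$. Since $\Tr\rho T_t\le\Vert\rho_C\Vert_{1/(1-t/2)}$, we may take $2h=H(C)$. Hence
\begin{equation}
\limsup_{\alpha\searrow1}\ \sup_\omega\Delta^*(\rho,\rho_{AC},\omega,\theta)\le I(A;B|C)+D(\rho_{BC}\Vert\theta).\label{eq:upper}
\end{equation}
Taking $\theta=\rho_{BC}$ completes the upper bound.

\emph{Lower bound.} By \eqref{eq:compare}, it suffices to bound the right side of \eqref{eq:b} from below, for arbitrary states $\tau=\tau_t$ and either choice of $\nu$. We apply Lemma~\ref{lem:rigid} to
\[
f(t,T)=\big\Vert\Tr_A\{T\rho^{1-t}T^\dagger\}\big\Vert_{1/(1-t)}^{1/2},\qquad T_t=\nu^{-t/2}\tau^{t/2}.
\]
Here $2a=H(ABC)-H(BC)$ by \eqref{eq:exp2}. The operator $T_t$ is a product of two positive definite operators, so its spectrum is positive. We have $\tau\le k\,I_A\otimes\nu$ with $k=\max\{d_A,1/\lambda_{\min}(\rho_C)\}$, so operator monotonicity of $x^t$ gives $\Vert T_t\Vert\le k^{t/2}$. Finally, \eqref{eq:H} with $A$ in place of $B$ gives
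\[
|\Tr\rho T_t|^2\le\Tr\rho_{AC}T_tT_t^\dagger\le\big\Vert\rho_C^{-t/2}\rho_{AC}\rho_C^{-t/2}\big\Vert_{1/(1-t)}=1-t[H(AC)-H(C)]+O(t^2).
\]
We may therefore take $2h=H(AC)-H(C)$. The right side of \eqref{eq:b} is then at least $2(h-a)-o(1)=I(A;B|C)-o(1)$.
\end{proof}

\begin{remark}\label{rem:order}
The ordering of the factors matters in Theorem~\ref{thm:one}. Exchange the positions of $\tau$ and $\omega$, use form~7, and take $A$ and $B$ trivial and $\rho>0$ a qubit state other than $\pi_C$. For $s=-t<0$ the norm is $\Vert\theta^{t/2}\rho^{t/2}\theta^{-t/2}\rho^\kappa\Vert_p$. It diverges when $\theta$ approaches a pure state that does not commute with $\rho$. This variant thus equals $-\infty$ for every $0<\alpha<1$, which answers the non-negativity questions in \cite[Remarks~18 and~28]{BSW} in the negative.
\end{remark}

\section{Sandwiched R\'enyi conditional mutual information}\label{sec:sand}

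\subsection{Effect of the supremum for $\alpha>1$}

Once the supremum over $\omega_C$ is taken, a state $\theta_{BC}$ is essentially no better than $\theta_B\otimes\pi_C$.

\begin{lemma}\label{lem:twirl}
Let $0<s<1$. For all states $\rho$ and $\tau$ and every state $\theta>0$, in either family,
\begin{equation}
\sup_\omega\Delta^*(\rho,\tau,\omega,\theta_{BC})\ge\sup_\omega\Delta^*(\rho,\tau,\omega,\theta_B\otimes\pi_C)-\frac{\log16}{s}.
\end{equation}
\end{lemma}

\begin{proof}
Put $G=\tau^{-s/2}\rho^\kappa$ and $M=\sup_\omega N_\rho(\tau,\omega,\theta)$. By continuity and scaling, $\Vert\theta^{-s/2}PG\Vert_p\le M$ for every $P\ge0$ on $C$ with $\Vert P\Vert_{2/s}\le1$.

Let $U$ be a unitary on $C$ and $\omega$ a state. Splitting the real and imaginary parts of $U\omega^{s/2}$ into positive and negative parts gives $U\omega^{s/2}=\sum_{j=0}^3i^jP_j$, with $P_j\ge0$ and $\Vert P_j\Vert_{2/s}\le1$. Therefore
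\[
\big\Vert G^\dagger\omega^{s/2}\,U^\dagger\theta^{-s}U\,\omega^{s/2}G\big\Vert_{p/2}=\big\Vert\theta^{-s/2}U\omega^{s/2}G\big\Vert_p^2\le16M^2 .
\]
Average over $U$ with the Haar measure. Since $p/2\ge1$, the norm is convex. Operator convexity of $x^{-s}$ gives $\int U^\dagger\theta^{-s}U\,dU\ge(\theta_B\otimes\pi_C)^{-s}$. It follows that $N_\rho(\tau,\omega,\theta_B\otimes\pi_C)^2\le16M^2$.
\end{proof}

For $\rho>0$ we combine this lemma with an additive lower bound. By \eqref{eq:c} and \eqref{eq:var}, all positive definite states $\tau$ and $\sigma_B$ satisfy
\begin{equation}
\Delta^*(\rho,\tau,\rho_C,\sigma_B\otimes\pi_C)\ge b_s(\rho)\equiv H(AC)+\log d_C-\frac1s\log\big\Vert\Tr_{AC}\{\rho_C^{-s/2}\rho^{1-s}\rho_C^{-s/2}\}\big\Vert_{1/(1-s)}.\label{eq:bs}
\end{equation}
Clearly $b_s(\rho^{\otimes n})=nb_s(\rho)$. By \eqref{eq:exp2}, $b_s(\rho)$ tends as $s\searrow0$ to
\begin{equation}
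I^+(\rho)\equiv I(AC;B)+\log d_C-H(C)=I(A;B|C)+D(\rho_{BC}\Vert\rho_B\otimes\pi_C).\label{eq:Iplus}
\end{equation}

\subsection{Two additive quantities}

We compare $\widetilde I_\alpha$ with
\begin{align}
\widehat I_\alpha(A;B|C)_\rho&\equiv\sup_{\omega_C}\inf_{\theta_{BC}}\widetilde\Delta_\alpha(\rho,\rho_{AC},\omega_C,\theta_{BC}),\\
K_\alpha(\rho)&\equiv\inf_{\sigma_B}\sup_{\omega_C}\widetilde\Delta_\alpha(\rho,\rho_{AC},\omega_C,\sigma_B\otimes\pi_C).
\end{align}
They satisfy $\widehat I_\alpha\le\widetilde I_\alpha\le K_\alpha$. The order of optimization in $\widehat I_\alpha$ is the one familiar from Pisier's formulas for vector-valued Schatten norms \cite{Pisier,DJKR}.

Let $\ket\psi_{ABCD}$ be any purification of $\rho$. For positive definite states $\omega_C$ and $\eta_D$, put
\begin{equation}
\ket\xi=\rho_{AC}^{-s/2}\ket\psi,\qquad\ket\varphi=(\omega_C^{s/2}\otimes\eta_D^{s/2})\ket\xi,\qquad\Phi_S(\omega,\eta)=\frac1s\log\Vert\varphi_S\Vert_{1/(1+s)},
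\end{equation}
where $\varphi_S$ is the marginal of the unnormalized operator $\ket\varphi\bra\varphi$ on $S$.

\begin{proposition}\label{prop:add}
For every state $\rho_{ABC}$,
\begin{align}
\widehat I_\alpha(A;B|C)_\rho&=\sup_{\omega,\eta}\Phi_{BC}(\omega,\eta)&&\text{if }\alpha\in[1/2,1)\cup(1,\infty),\label{eq:hatformula}\\
K_\alpha(\rho)&=\log d_C+\sup_{\omega,\eta}\Phi_B(\omega,\eta)&&\text{if }\alpha\in(1,2].\label{eq:Kformula}
\end{align}
In these ranges, both quantities are additive on tensor products, and $\widehat I_\alpha$ vanishes on positive definite Markov states.
\end{proposition}

\begin{proof}
For an operator $L$ on $ABC$, the nonzero spectrum of $L\rho L^\dagger$ is that of the $D$-marginal of $L\ket\psi$. The first identity in \eqref{eq:var} therefore gives
\begin{equation}
\widetilde\Delta_\alpha(\rho,\rho_{AC},\omega,\theta)=\sup_\eta\frac1s\log\bra\varphi\theta_{BC}^{-s}\ket\varphi .\label{eq:pur}
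\end{equation}
Fix $\omega$. The expectation in \eqref{eq:pur} is convex in whichever of $\theta,\eta$ carries a negative power, and it is concave in the other. The latter variable may range over the compact set of all states. Indeed, mixing it with a fraction $\varepsilon$ of the maximally mixed state multiplies the expectation by at least $(1-\varepsilon)^{|s|}$, by operator monotonicity. Sion's minimax theorem \cite{Sion} thus exchanges $\inf_\theta$ and $\sup_\eta$, and the second identity in \eqref{eq:var} gives \eqref{eq:hatformula}.

For $\theta=\sigma_B\otimes\pi_C$, the expectation is $d_C^s\bra\xi\sigma^{-s}\otimes\omega^s\otimes\eta^s\ket\xi$. If $1<\alpha\le2$, then $0<2s\le1$, and this is jointly concave in $(\omega,\eta)$ by Lieb's theorem \cite{Lieb}. We can therefore exchange $\inf_\sigma$ and $\sup_{\omega,\eta}$, which gives \eqref{eq:Kformula}. The remaining assertions are proved in Appendix~\ref{app}.
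\end{proof}

\subsection{Value of $\widetilde I_\alpha$ for $\alpha>1$}

\begin{theorem}\label{thm:K}
Let $\alpha>1$, and let $\rho_{ABC}$ be a state with $\rho_{BC}>0$. Then
\begin{equation}
K_\alpha(\rho)-\frac{\alpha}{\alpha-1}\log16\le\widetilde I_\alpha(A;B|C)_\rho\le K_\alpha(\rho).\label{eq:K}
\end{equation}
If $\alpha\le2$, then $\lim_n\frac1n\widetilde I_\alpha(A^n;B^n|C^n)_{\rho^{\otimes n}}=K_\alpha(\rho)$. If $\rho>0$, then $\lim_{\alpha\searrow1}K_\alpha(\rho)=I^+(\rho)$. If $\rho>0$ is a Markov state, then for every $\alpha>1$,
\begin{equation}
\widetilde I_\alpha(A;B|C)_\rho\ge D(\rho_{BC}\Vert\rho_B\otimes\pi_C)-\frac{\alpha}{\alpha-1}\log16 .\label{eq:Kmarkov}
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:twirl} gives \eqref{eq:K}, and the rate follows from the additivity of $K_\alpha$. The limit of $K_\alpha$ follows from \eqref{eq:bs} and from \eqref{eq:upper} with $\theta=\rho_B\otimes\pi_C$. For a Markov state, \eqref{eq:compare} and \eqref{eq:markov} give
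\[
\widetilde\Delta_\alpha(\rho,\rho_{AC},\rho_C,\theta)\ge\Delta_{1+s}(\rho,\rho_{AC},\rho_C,\theta)=\frac1s\log\Tr\rho_{BC}^{1+s}\theta^{-s}\ge D(\rho_{BC}\Vert\theta).
\]
Minimizing over $\theta=\sigma_B\otimes\pi_C$ and using \eqref{eq:K} gives \eqref{eq:Kmarkov}.
\end{proof}

For every $\alpha>1$, then, $\widetilde I_\alpha$ grows linearly even on the tensor powers of a positive definite product state $\rho_A\otimes\rho_B\otimes\rho_C$ with $\rho_C\ne\pi_C$.

\section{Duality}\label{sec:duality}

Theorem~33 of \cite{BSW} states that $\widetilde I_\alpha(A;B|C)_\psi=\widetilde I_\alpha(B;A|D)_\psi$ for all pure states $\psi_{ABCD}$ and all positive $\alpha\ne1$. Its proof converts the minimized state on $BC$ into a state on $AD$ by a transpose in a Schmidt basis. That basis depends on the variables of the inner suprema, so the conversion is not a change of variables for the outer infimum. The next theorem shows what remains true for $\alpha\ge1/2$.

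\begin{theorem}\label{thm:dual}\
\begin{enumerate}
\item For every $d\ge2$ there is a pure state $\psi_{ABCD}$, with $d_A=d_C=d$ and $\psi_{BC},\psi_{AD}>0$, such that for all $\alpha>1$,
\begin{equation}
\widetilde I_\alpha(A;B|C)_\psi-\widetilde I_\alpha(B;A|D)_\psi\ge\log d-\frac{\alpha}{\alpha-1}\log32 .
\end{equation}
\item For $\alpha\in[1/2,1)\cup(1,\infty)$, every pure state satisfies $\widehat I_\alpha(A;B|C)_\psi=\widehat I_\alpha(B;A|D)_\psi$.
\item For $\alpha\in[1/2,1)$, we have $\widetilde I_\alpha=\widehat I_\alpha$ on all states. In this range $\widetilde I_\alpha$ is therefore additive and obeys duality.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\psi=\psi_{AC}\otimes\psi_{BD}$. Choose $\psi_{AC}$ pure of Schmidt rank $d$ with $\Vert\psi_C\Vert=1/2$. Choose $\psi_{BD}$ maximally entangled, of any local dimension, including one. Then
\[
\widetilde\Delta_\alpha(\psi_{ABC},\psi_{AC},\omega,\sigma_B\otimes\pi_C)=\widetilde D_\alpha(\pi_B\Vert\sigma_B)+\log d+\frac1s\log\Tr\psi_C\omega^s,
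\]
where $\widetilde D_\alpha\ge0$ is the sandwiched R\'enyi divergence. Letting $\omega$ approach a top eigenvector of $\psi_C$ gives $K_\alpha\ge\log d-s^{-1}\log2$. By \eqref{eq:K}, $\widetilde I_\alpha(A;B|C)_\psi\ge\log d-s^{-1}\log32$. On the other side, the choice $\theta_{AD}=\psi_A\otimes\pi_D$ gives
\[
\widetilde I_\alpha(B;A|D)_\psi\le\sup_{\omega_D}\frac1s\log\Tr\pi_D^{1-s}\omega_D^s=0 .
\]
Since $\psi_{BC}$ and $\psi_{AD}$ are positive definite, the example does not depend on how singular auxiliary states are treated.

2. Use \eqref{eq:hatformula} on both sides. The vector $\ket\xi=\psi_{AC}^{-s/2}\ket\psi=\psi_{BD}^{-s/2}\ket\psi$ is the same for both, and $\varphi_{BC}$ and $\varphi_{AD}$ have the same nonzero spectrum.

3. Put $t=-s\in(0,1]$, $G=\rho_{AC}^{t/2}\rho^{1/2}$, $W=\omega^{-t/2}$, and $\Theta=\theta^t$. Then
\[
N_\rho^2=\Vert\Theta^{1/2}WG\Vert_{2\alpha}^2=\Vert G^\dagger W\Theta WG\Vert_\alpha .
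\]
This is convex in $W$ because $2\alpha\ge1$, and it is concave in $\Theta$ because $\alpha\le1$. As in Proposition~\ref{prop:add}, admitting singular $\theta$ changes neither iterated optimum. Admitting singular $\omega$ with $\supp\omega\supseteq\supp\rho_C$ changes nothing either, since then $(\omega+\varepsilon I)^{-t/2}G\to\omega^{-t/2}G$. In particular, our convention agrees with that of \cite{BSW}. By scaling, we may optimize over
\[
\{W>0:\Tr W^{-2/t}\le1\}\qquad\text{and}\qquad\{\Theta\ge0:\Tr\Theta^{1/t}\le1\}.
\]
Both sets are convex and the second is compact. Sion's theorem gives $\widetilde I_\alpha=\widehat I_\alpha$.
\end{proof}

The quantity $\widehat I_\alpha$ lies between the sandwiched forms 3 and 8, so Theorem~\ref{thm:one} gives its convergence to $I(A;B|C)$ on positive definite states. Being additive, it is stable from both sides. It is thus a suitable replacement for \eqref{eq:tildeI} when $\alpha>1$.

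\section{Limit as $\alpha\to1$ for many copies}\label{sec:many}

\begin{theorem}\label{thm:class}
The following hold in both the Petz and the sandwiched family.
\begin{enumerate}
\item The forms that are stable from below are exactly $1,3,4,7,8$, those with $\tau_{AC}=\rho_{AC}$.
\item The forms that are stable from above are exactly $1,2,3,7,9,10,11,13$, those with $\omega_C=\rho_C$ or $\omega_C=\theta_C$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. Throughout, $\alpha$ is close to one.

\subsection{The stable forms}

For $\alpha<1$, a form in the first two rows is bounded above by \eqref{eq:a} and below by \eqref{eq:b} with $T=\rho_C^{-t/2}\rho_{AC}^{t/2}$. For $\alpha>1$, a form in the first two columns is bounded above by form~1. By \eqref{eq:c} and \eqref{eq:H}, it is bounded below by
\[
H(AC)-\frac1s\log\big\Vert\rho_C^{-s/2}\Tr_A\{\rho^{1-s}\}\rho_C^{-s/2}\big\Vert_{1/(1-s)}.
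\]
All four bounds are additive on tensor powers, and all four tend to $I(A;B|C)$ by \eqref{eq:exp1} and \eqref{eq:exp2}. This proves the positive assertions.

\subsection{Forms with a supremum, for $\alpha>1$}

By Lemma~\ref{lem:twirl} and \eqref{eq:bs}, every form in the last column satisfies $J_\alpha(\rho^{\otimes n})\ge nb_s(\rho)-s^{-1}\log16$. By \eqref{eq:Iplus}, stability from above fails at every positive definite state with $\rho_{BC}\ne\rho_B\otimes\pi_C$.

\subsection{Forms that optimize $\tau_{AC}$, for $\alpha<1$}\label{sec:below}

A single classical state handles all ten forms in the last three rows. Let $B$ be a uniform bit, and let $A$ and $C$ be independent noisy copies of it, with error probabilities $1/8$ and $1/4$. Let $\varrho$ be the corresponding diagonal state, and let $\varrho'$ be obtained by swapping $A$ and $C$. The two states have the same entropy and the same $AC$-marginal, and $\varrho_C=\pi_C$. Put
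\[
x=N_\varrho(\varrho_{AC},\pi_C,\varrho_{BC}),\qquad y=N_{\varrho'}(\varrho_{AC},\pi_C,\varrho_{BC}),\qquad g=\Tr(\varrho'-\varrho)\log\varrho_{BC}=\tfrac18\log3 .
\]
By \eqref{eq:exp1}, as $\alpha\to1$,
\begin{equation}
\frac2s\log x\to I(A;B|C)_\varrho,\qquad\frac2s\log y\to I(A;B|C)_\varrho-g.\label{eq:xy}
\end{equation}

Now let $\rho=\varrho^{\otimes n}$, write $A,B,C$ for the $n$-fold systems, and let $F$ swap $A$ and $C$. Then $F$ commutes with $\rho_{AC}$. Let $\mathcal G$ be the group generated by the Pauli operators $X_{A_j}X_{B_j}X_{C_j}$ and $Z_{A_j}Z_{C_j}$ for $1\le j\le n$. Its elements are product unitaries that commute with $\rho$ and $F$, and their $C$-components act irreducibly. Define
\[
\sigma=z^{-1}(I+F/2)\rho(I+F/2),
\]
where $z\in[1/4,9/4]$ normalizes the trace. This state is positive definite and $\mathcal G$-invariant, so $\sigma_C=\pi_C$. Since $\rho$ is diagonal, $\Tr_A\{F\rho\}$ is diagonal with non-negative entries. Hence
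\[
\sigma_{AC}=z^{-1}\rho_{AC}(I+F/2)^2,\qquad\sigma_{BC}\ge\tfrac49\rho_{BC}.
\]

In each of the ten forms, $\tau=\sigma_{AC}$ is feasible together with $\theta=\rho_{BC}$ or $\theta=\sigma_{BC}$. In the first three columns this forces $\omega=\pi_C$. In the last column, $\omega=\pi_C$ attains the supremum. To see this, note that $N_\rho$ is a convex, $\mathcal G$-invariant function of $\omega^{s/2}$. Averaging over $\mathcal G$ replaces $\omega^{s/2}$ by the scalar $d_C^{-1}\Tr\omega^{s/2}$, which is at least $d_C^{-s/2}$ because $s<0$. Thus $\pi_C$ minimizes $N_\rho$ and maximizes $\Delta^*$.

Write $(I+F/2)^{-s}=u+vF$, where $u,v>0$ depend only on $s$. Operator monotonicity gives $\theta^{-s}\ge(4/9)^{-s}\rho_{BC}^{-s}$. The triangle inequality then gives
\[
N_\rho(\sigma_{AC},\pi_C,\theta)\ge c_s(vy^n-ux^n),
\]
with $c_s>0$ independent of $n$. For small negative $s$, \eqref{eq:xy} implies $y>x$. Therefore $\limsup_n\frac1nJ_\alpha(\varrho^{\otimes n})\le\frac2s\log y$, which tends to $I(A;B|C)_\varrho-g$. None of the ten forms is stable from below.

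\subsection{Forms 5 and 12, for $\alpha>1$}

For $s>0$ the norm is minimized, so it no longer helps to add a multiple of $F$ to the identity. The identity component must be cancelled. We do this with a long ladder on which a uniform superposition is almost shift-invariant. Such ladders are familiar from catalytic coherence \cite{Aberg}.

\begin{lemma}\label{lem:ladder}
For $0<s<1$ there is a constant $C_s$ with the following property. For every $m$ there are positive definite $m\times m$ matrices $M_\pm$ and a unit vector $\ket e$ such that, for every convex combination $M$ of $M_+$ and $M_-$, the operators
\[
Y_\pm=\tfrac12M^{s/2}\big(M_+^{-s/2}\pm M_-^{-s/2}\big)
\]
satisfy $\Vert Y_\pm\Vert\le C_s$ and $\Vert Y_+\ket e\Vert\le C_sm^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_{j=1}^m2^j\ket j\bra j$, $S=\sum_{j<m}\ket{j+1}\bra j$, and $\ket e=m^{-1/2}\sum_j\ket j$. Define
\[
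U=\exp\{i\pi(S+S^\dagger)\},\qquad M_\pm=U^{\pm1}\Lambda^{-2/s}U^{\mp1}.
\]
For each real $w$, the norm of $\Lambda^wU^{\pm1}\Lambda^{-w}=\exp\{\pm i\pi(2^wS+2^{-w}S^\dagger)\}$ is bounded independently of $m$. Taking $w=1/s$ shows that $M_\pm$, and hence $M$, are at most a constant times $\Lambda^{-2/s}$. By operator monotonicity of $x^s$, the norm $\Vert M^{s/2}\Lambda\Vert$ is bounded in terms of $s$ alone. The operators
\[
\Lambda^{-1}M_\pm^{-s/2}=\exp\{\pm i\pi(S/2+2S^\dagger)\}\exp\{\mp i\pi(S+S^\dagger)\}
\]
are also bounded, which proves the first claim.

For the second claim, note that $\Vert(S-I)\ket e\Vert=\Vert(S^\dagger-I)\ket e\Vert=m^{-1/2}$. Any operator $L$ and scalar $\lambda$ satisfy $\Vert(e^L-e^\lambda)\ket e\Vert\le e^{\Vert L\Vert+|\lambda|}\Vert(L-\lambda)\ket e\Vert$. Applying this twice gives
\[
\Lambda^{-1}M_\pm^{-s/2}\ket e=e^{\pm5i\pi/2}e^{\mp2i\pi}\ket e+O(m^{-1/2})=\pm i\ket e+O(m^{-1/2}).
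\]
The leading terms cancel in the sum.
\end{proof}

Keep $\varrho,\rho,F,x,y,g$ from Section~\ref{sec:below}. Adjoin to the conditioning system an independent qubit in a state $\zeta_1$ whose eigenvalues have ratio $e^{g/2}$. This leaves the conditional mutual information unchanged. Write $\zeta_E=\zeta_1^{\otimes n}$.

By Hoeffding's inequality, there are $c>0$, independent of $n$ and $s$, and a spectral projection $\Pi$ of $\zeta$ such that $\rank\Pi\le2^ne^{-cn}$ and $\Tr\zeta(I-\Pi)\le e^{-cn}$. With $m=\lfloor e^{cn}\rfloor$, we can write $E=(\mathcal T\otimes\mathbb C^m)\oplus\mathcal R$ in such a way that $\Pi$ projects onto $\mathcal T\otimes\ket e$. Let the matrices $M_\pm$ of Lemma~\ref{lem:ladder} act on $\mathbb C^m$, and extend them by the identity on $\mathcal R$. With $P_\pm=(I\pm F)/2$, choose
\[
\tau_{ACE}\propto\rho_{AC}P_+\otimes M_++\rho_{AC}P_-\otimes M_- .
\]
By $\mathcal G$-invariance, $\tau_{CE}\propto\pi_C\otimes M$ with $M=\sum_\pm\Tr\{\rho_{AC}P_\pm\}M_\pm$ and the same normalization. Thus
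\[
\tau_{CE}^{s/2}\tau_{ACE}^{-s/2}=\pi_C^{s/2}\rho_{AC}^{-s/2}(I\otimes Y_++F\otimes Y_-).
\]
Since $\Vert\zeta^{-s/2}\Vert\,\Vert\zeta^{s/2}\Vert=e^{nsg/4}$, the triangle inequality gives
\[
N_{\rho\otimes\zeta}(\tau_{ACE},\tau_{CE},\rho_{BC}\otimes\zeta)\le e^{nsg/4}\big(x^n\Vert Y_+\zeta^{1/p}\Vert_p+y^n\Vert Y_-\zeta^{1/p}\Vert_p\big).
\]
The second norm is bounded independently of $n$. The first is at most $\Vert Y_+\Pi\Vert+\Vert Y_+\Vert e^{-cn/p}=O(e^{-cn/p})$, because $p\ge2$. As $s\to0$ we have $x,y\to1$ and $p\to2$, so $xe^{-c/p}<y$ for all small $s$.

The chosen states are feasible for forms 5 and 12. For both forms we obtain
\[
\limsup_n\frac1nJ_\alpha\big((\varrho\otimes\zeta_1)^{\otimes n}\big)\le\frac2s\log y+\frac g2 .
\]
The right side tends to $I(A;B|C)_\varrho-g/2$, so neither form is stable from above. This completes the proof of Theorem~\ref{thm:class}.

\section{Dimension bounds}\label{sec:dim}

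Appendix~F of \cite{BSW} bounds the fully optimized quantities by $2\log\min\{d_A,d_B\}$. Below order one, this bound can be replaced by a constant once the systems have enough unused dimensions.

\begin{theorem}\label{thm:dim}
Suppose that $\rho_A$ is singular and that $d_C\ge\rank\rho_C+\rank\rho_{AC}$. Then
\begin{equation}
I''_\alpha(A;B|C)_\rho\le\frac{\log4}{1-\alpha}\quad(0<\alpha<1),\qquad\widetilde I''_\alpha(A;B|C)_\rho\le\frac{\alpha\log4}{1-\alpha}\quad(1/2\le\alpha<1).\label{eq:dim}
\end{equation}
For each $\alpha$, neither constant can be lowered on this class of states. If instead $\rho$ is any state with $H(A)<\log d_A$ and $\max\{H(C),H(AC)\}<\log d_C$, then the same constants bound the upper limits of $I''_\alpha$ and $\widetilde I''_\alpha$ on $\rho^{\otimes n}$ as $n\to\infty$, without division by $n$.
\end{theorem}

\begin{proof}
Put $t=-s\in(0,1]$ and $L_\sigma=\sigma_{BC}^{t/2}\sigma_C^{-t/2}\sigma_{AC}^{t/2}$. Both bounds in \eqref{eq:dim} say that
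\[
\sup_\sigma\Vert L_\sigma\rho^\kappa\Vert_p\ge1/2 .
\]
We may admit any singular $\sigma$ with $\supp\sigma_C\supseteq\supp\rho_C$. Indeed, all marginals occurring in $L_{\sigma+\varepsilon I}$ preserve $AB\otimes\supp\sigma_C$, so $L_{\sigma+\varepsilon I}\rho^\kappa\to L_\sigma\rho^\kappa$. This also shows that our convention agrees with that of \cite{BSW}.

\emph{The bound.} Choose a unit vector $\ket a\in\ker\rho_A$ and an isometry $V_1:\supp\rho_{AC}\to\ker\rho_C$, extended by zero. Let $P$ project onto $\supp\rho_{AC}$, and put
\[
V=\ket a_A\otimes V_1,\qquad W=(P+V)/\sqrt2,\qquad\sigma=W\rho W^\dagger .
\]
Then $W^\dagger W=P$. The cross terms in $\sigma$ vanish under $\Tr_A$, so
\[
\sigma_{AC}=W\rho_{AC}W^\dagger,\qquad\sigma_{BC}=\tfrac12\rho_{BC}\oplus\tfrac12V_1\rho V_1^\dagger,\qquad\sigma_C=\tfrac12\rho_C\oplus\tfrac12V_1\rho_{AC}V_1^\dagger .
\]
Consequently
\[
V^\dagger L_\sigma\rho^\kappa=\rho^{t/2}\rho_{AC}^{-t/2}\,V^\dagger W\rho_{AC}^{t/2}W^\dagger\rho^\kappa=\tfrac12\rho^{1/p},
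\]
which has $p$-norm $1/2$.

\emph{Optimality.} Let $\rho=\ket\psi\bra\psi$, where $\ket\psi$ is the product of $\ket0_C$ and a maximally entangled vector of Schmidt rank $d$ on $AB$. The ambient dimensions are arbitrary, so the hypotheses can be met. Given $\sigma>0$, put $Q=\sigma_{BC}^{t/2}\sigma_C^{-t/2}$ and $M=\sigma_{AC}^{t/2}$, and split $M\ket\psi=PMP\ket\psi+P^\perp MP\ket\psi$.

The operator $PMP$ acts on $\ket\psi$ as a contraction on $A$ alone, and such a contraction commutes with $Q$. By \eqref{eq:H},
\[
\Vert QPMP\ket\psi\Vert^2\le\Vert Q\ket\psi\Vert^2\le\Vert\rho_B\Vert_{1/(1-t)}=d^{-t}.
\]
For the other term we use \eqref{eq:contr} and the inequality $2\Vert X^\dagger Y\Vert_q\le\Vert XX^\dagger+YY^\dagger\Vert_q$ of Bhatia and Kittaneh \cite{BK}, with $X=M^{1/2}P^\perp$ and $Y=M^{1/2}P$:
\[
\Vert QP^\perp MP\ket\psi\Vert\le\Vert P^\perp MP\Vert_{2/t}\le\tfrac12\Vert M\Vert_{2/t}=\tfrac12 .
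\]
Thus $\sup_\sigma\Vert L_\sigma\rho^\kappa\Vert_p\le1/2+d^{-t/2}$, and we let $d\to\infty$.

\emph{Tensor powers.} Project $\rho^{\otimes n}$ onto the typical subspace of $A^nC^n$, then onto those of $A^n$ and $C^n$, and normalize. The resulting states $\rho_n$ satisfy $\Vert\rho_n-\rho^{\otimes n}\Vert_1\to0$. By the entropy assumptions, they meet the rank hypotheses for large $n$. We have $\Vert L_\sigma\Vert_{2/t}\le1$ by \eqref{eq:contr}. H\"older's inequality and the inequality $\Vert X^\kappa-Y^\kappa\Vert_{1/\kappa}\le\Vert X-Y\Vert_1^\kappa$, valid for $X,Y\ge0$ and $0<\kappa\le1$ \cite{Ando}, give
\[
\big\Vert L_\sigma\big(\rho_n^\kappa-(\rho^{\otimes n})^\kappa\big)\big\Vert_p\le\Vert\rho_n-\rho^{\otimes n}\Vert_1^\kappa\to0
\]
uniformly in $\sigma$. The last assertion follows.
\end{proof}

\section{Discussion}

For the ordering in \eqref{eq:petz} and \eqref{eq:sand}, convergence on a fixed positive definite state does not distinguish among the fifteen forms of \cite{BSW}. Convergence of the rate on tensor powers does, and it leaves three. The Petz quantity $I_\alpha$ is among them. The sandwiched quantity $\widetilde I_\alpha$ is additive and obeys duality for $1/2\le\alpha<1$, but for $\alpha>1$ its optimizations must be exchanged. The fully optimized quantities are stable from above, while for $1/2\le\alpha<1$ they stay bounded on the tensor powers of an open set of states.

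Several questions remain. We have not classified the other operator orderings, decided duality for $\alpha<1/2$, or found a single-letter formula for the rate of $\widetilde I_\alpha$ when $\alpha>2$. We make no claim that $\widehat I_\alpha$ is monotone in $\alpha$ or under channels on $A$. It would also be useful to compare $\widehat I_\alpha$ with the family of \cite{GBT}, since both are additive and obey a duality relation for $1/2\le\alpha<1$.

\appendix

\section{Additivity of $\widehat I_\alpha$ and $K_\alpha$}\label{app}

We complete the proof of Proposition~\ref{prop:add} by showing that first-order optimality conditions are preserved under tensor products, as Hayashi and Tomamichel did for the R\'enyi mutual information \cite{HT}. Let $S$ be $BC$ or $B$, with $\alpha$ in the corresponding range. Write $\Phi=\Phi_S$ and $r=1/(1+s)$, and assume first that $\alpha>1/2$.

\medskip
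\noindent\textbf{Concavity.} For a fixed matrix $\Xi$, the function
\[
(X,Y)\mapsto\Tr\big(X^{s/2}\Xi Y^s\Xi^\dagger X^{s/2}\big)^r
\]
on positive definite pairs is jointly concave if $0<s\le1$ and $0<r\le1/(2s)$. It is jointly convex if $-1\le s<0$ and $r>0$. See \cite{Hiai} and \cite[Theorem~1.1]{Zhang}. The statement for invertible $\Xi$ extends to all $\Xi$ by padding and continuity.

Regard $\ket\xi$ as a matrix $\Xi:AD\to BC$, and take $X=I_B\otimes\omega$ and $Y=I_A\otimes\eta^T$. For $S=BC$ we find that $k^{-1}e^{k\Phi}$ is concave, with $k=sr$. For $S=B$ the same holds with $k=s$, because $e^{s\Phi}=\inf_\sigma\bra\xi\sigma^{-s}\otimes\omega^s\otimes\eta^s\ket\xi$ is an infimum of concave functions.

\medskip
\noindent\textbf{The gradient.} The rank of $\varphi_S$ does not depend on the positive definite states $\omega$ and $\eta$, so $\Phi$ is smooth. Let $\ket\chi$ be the unit vector proportional to $\varphi_S^{(r-1)/2}\ket\varphi$. Replacing $\ket\varphi$ by $(I+X_C)\ket\varphi$ changes $\Phi$ to first order by $s^{-1}\Tr\chi_C(X+X^\dagger)$. For a variation of $\omega$ we have $X+X^\dagger=\omega^{-s/2}\,\mathrm d(\omega^s)\,\omega^{-s/2}$. In an eigenbasis of $\omega$, with eigenvalues $w_i$, it follows that
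\[
(\nabla_\omega\Phi)_{ij}=\frac{w_i^s-w_j^s}{s(w_i-w_j)(w_iw_j)^{s/2}}\,(\chi_C)_{ij}.
\]
The coefficient is positive, and it equals $1/w_i$ when $w_i=w_j$. Thus the gradient commutes with $\omega$ exactly when $\chi_C$ does, and it then equals $\chi_C\omega^{-1}$. The same holds for $\eta$ and $\chi_D$.

Suppose that at some pair $(\omega,\eta)$ we have, for a small $\delta\ge0$,
\begin{equation}
[\chi_C,\omega]=0,\qquad[\chi_D,\eta]=0,\qquad\chi_C\le(1+\delta)\omega,\qquad\chi_D\le(1+\delta)\eta.\label{eq:cert}
\end{equation}
The derivative of $\Phi$ along the segment to any other pair of states is then at most $2\delta$. Concavity of $k^{-1}e^{k\Phi}$ gives
\begin{equation}
\sup\Phi\le\Phi(\omega,\eta)+k^{-1}\log(1+2k\delta).\label{eq:cert2}
\end{equation}

\medskip
\noindent\textbf{Additivity.} The function $\Phi$ is bounded above, since $\Vert\varphi\Vert\le\Vert\xi\Vert$ for $s>0$ and $\Vert\varphi\Vert\ge\Vert\xi\Vert$ for $s<0$. For $\varepsilon>0$, the function $\Phi+\varepsilon\log\det\omega+\varepsilon\log\det\eta$ therefore has a positive definite maximizer. At that point $\nabla_\omega\Phi+\varepsilon\omega^{-1}$ is a multiple of the identity. Hence $\chi_C=(1+\varepsilon d_C)\omega-\varepsilon I$, and similarly for $D$. So \eqref{eq:cert} holds with $\delta=O(\varepsilon)$.

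Given two states, take such a pair for each and form the tensor products. The vector $\ket\chi$ factorizes and the values of $\Phi$ add. The product pair again satisfies \eqref{eq:cert} with $\delta=O(\varepsilon)$. By \eqref{eq:cert2}, the supremum for the product state exceeds the sum of the two suprema by at most $O(\varepsilon)$. Letting $\varepsilon\to0$ proves subadditivity. Superadditivity follows by restricting to product pairs.

For $\alpha=1/2$ we have $s=-1$ and $r=\infty$. The argument above applies with $s=-1$ and any finite $r$. We then let $r\to\infty$, using $\Vert Z\Vert\le\Vert Z\Vert_r\le d_S^{1/r}\Vert Z\Vert$.

\medskip
\noindent\textbf{Markov states.} Let $\rho>0$ be a Markov state, and choose a purification with $\psi_D>0$. Take $(\omega,\eta)=(\rho_C,\psi_D)$. By \eqref{eq:markov},
\[
\ket\varphi=\rho_C^{s/2}\rho_{AC}^{-s/2}\rho^{s/2}\ket\psi=\rho_{BC}^{s/2}\ket\psi .
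\]
For $\alpha>1/2$ this gives $\Phi_{BC}=0$ and $\ket\chi=\ket\psi$. Thus \eqref{eq:cert} holds with $\delta=0$, and $\widehat I_\alpha=0$. For each fixed pair, $\Phi_{BC}(\omega,\eta)$ is continuous as $s\searrow-1$. At $\alpha=1/2$ it is therefore still non-positive everywhere and zero at $(\rho_C,\psi_D)$, so $\widehat I_{1/2}=0$ as well.

\end{document}
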